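\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\loss}{\mathcal L}
\newcommand{\tl}{\tilde{\mathcal L}}
\newcommand{\lkm}{\mathcal L_{\mathrm{LKM}}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\title{A Modified Loss for Federated Averaging\\ with Any Number of Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward error analysis describes an optimizer by a modified loss, whose extra terms are its \emph{implicit regularizer}. Lim, Kim and Moon found the regularizer of FedAvg on non-IID data for the mean of one round, assuming that the learning rate $\eta$ and the number of local steps $E$ satisfy $\eta\ll1/E$. We remove this restriction. We give a modified loss in closed form whose error per round is $O(\min\{E\eta,1\}^3\delta^2)$, where $\delta$ is the size of the residuals, and we show that no modified loss has an error of smaller order. For short rounds this covers all smooth losses and recovers the earlier theorem. For small residuals and nondegenerate client kernels it holds uniformly in $E$. We then identify the term that a loss cannot capture. With this term, an explicit flow on the manifold of minima tracks the actual random iterates for as long as the regularizer needs to move them a constant distance, again uniformly in $E$. For isotropic label disagreement we compute the regularizer exactly. It is smallest when the curvature equals $1/\eta$, for every $E\ge2$.
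\end{abstract}

\section{Introduction}

In FedAvg \cite{mcmahan}, every client takes $E$ steps of SGD on its own data and the server averages the results. On non-IID data the local paths separate, and their average does not follow the gradient of the global loss. Convergence bounds limit the size of this bias. To know which minimum of a non-convex loss is selected, one also needs its direction.

Implicit regularization \cite{barrett,smith} supplies such a direction. Suppose that each of $m$ clients has $K$ mini-batch losses $\loss_{jb}$ with mean $\loss_j$, and let $\loss$ be the global mean. Theorem~1 of Lim, Kim and Moon \cite{lkm} states that the expected update of FedAvg follows the gradient flow of
\begin{equation}\label{eq:lkm}
\lkm=\loss-\frac{E\eta}{4m}\sum_j\|\nabla\loss-\nabla\loss_j\|^2+\frac{\eta}{4mK}\sum_{j,b}\|\nabla\loss_{jb}\|^2 .
\end{equation}
They call the middle term the \emph{dispersion term} and link it to sharp minima.

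That result leaves two gaps. First, it discards terms of order $E^3\eta^3$, so it needs $\eta\ll1/E$. Its authors name this as the limitation of their analysis. It excludes rounds in which a client makes real progress on its own data. Second, it concerns the mean of a single round. The regularizer needs about $(E\eta)^{-2}$ rounds to move the parameter from one minimum to another, while the usual accumulation of one-round errors controls only about $(E\eta)^{-1}$ rounds.

We address both gaps. The method is to expand in the distance that a client travels and to keep all powers of $E\eta$. A client that can fit its own data travels a bounded distance however many steps it takes, and this makes the estimates uniform in $E$.

\paragraph{Contributions.}
\begin{itemize}
\item We give a modified loss for FedAvg with reshuffled mini-batches and any number of local epochs (Theorem~\ref{thm:one}). Equation~\eqref{eq:lkm} is its first-order approximation (Corollary~\ref{cor:short}). Its error has the optimal order for every $E\ge2$ (Theorem~\ref{thm:lower}).
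\item We prove that the iterates follow an explicit flow with high probability, on the time scale of the regularizer (Theorem~\ref{thm:long}). The constants do not depend on $E$, $m$ or the dimension, and the client Hessians need not be similar.
\item We find the exact regularizer under isotropic label disagreement (Theorem~\ref{thm:label}). The sharpening predicted by \eqref{eq:lkm} saturates as $E$ grows, and it reverses at curvature $1/\eta$.
\end{itemize}

\section{Related Work}

\paragraph{Convergence of FedAvg on non-IID data.}
Rates under heterogeneity are given, among others, in \cite{scaffold,glasgow,patel}. Mangold et al.\ \cite{mangold} expand the stationary bias to first order for strongly convex losses, where the minimum is unique. Charles and Kone\v{c}n\'y \cite{ck} show that on quadratics, local update methods are gradient methods on an exact surrogate loss. Our modified loss reduces to such a surrogate for linear models. Charles and Rush \cite{cr} show that in general the server update need not be a gradient field and can cycle. Theorem~\ref{thm:lower} is a quantitative form of their observation.

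\paragraph{Implicit regularization.}
Smith et al.\ \cite{smith} treat one short epoch of shuffled SGD. Dandi et al.\ \cite{dandi} find the client gradient variance in the difference between one round of FedAvg and one round of SCAFFOLD. Both use the symmetry between a batch order and its reversal, as does \cite{lkm}. We use the same symmetry at all orders. Beneventano \cite{ben} allows a large product of epoch length, learning rate and curvature for the mean of one epoch of centralized SGD. Lok et al.\ \cite{lok} analyze reshuffling for least squares.

Slow motion along a manifold of minima was developed in \cite{katz,blanc,lwa}. The closest long-term result is that of Gu et al.\ \cite{gu}. They derive an SDE for Local SGD as $\eta\to0$ with $E\eta$ fixed, when all workers sample from the same distribution. Here the clients differ, $\eta$ may be fixed, and $E\eta$ may be unbounded.

Two proof techniques are borrowed. We control a local run through its residuals, as in the theory of overparameterized networks \cite{du,oymak}. We average the fast directions with a Poisson equation, as in stochastic approximation \cite{bmp}.

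\section{Backward Error Analysis}

\subsection{The idea of backward error analysis}

One looks for a loss whose gradient dynamics reproduce a round of the algorithm. Usually the round is matched with a gradient flow, one power of $E\eta$ at a time. A long round may fail to be an invertible map, and then it is not a flow. We therefore match it with one gradient step of size $E\eta$. For short rounds, the two conventions differ by the known term $\frac{E\eta}4\|\nabla\loss\|^2$ of \cite{barrett}.

\subsection{Backward error analysis for FedAvg}

\paragraph{Notations.}
All $m$ clients take part in every round. Each runs $a$ local epochs over its $K$ mini-batches, so $E=aK$. The order is uniformly random and independent across epochs, clients and rounds. One round maps $\omega\in\mathbb R^d$ to $\omega^+$. We put
\[
h=E\eta,\qquad \tau=\min\{h,1\}.
\]

Up to additive constants, which do not affect FedAvg, we write
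\[
\loss_{jb}(\omega)=\tfrac12\|r_{jb}(\omega)\|^2
\]
with a smooth vector-valued \emph{residual} $r_{jb}$, whose Jacobian is $J_{jb}$. In regression, $r_{jb}$ is prediction minus label. Every smooth loss has this form on a bounded set: for a large constant $M$, take
\begin{equation}\label{eq:generic}
r_{jb}(\omega)=\Big(\omega,\ \sqrt{2\loss_{jb}(\omega)+M-\|\omega\|^2}\Big).
\end{equation}
Let $R_j=(r_{jb})_b$ stack the residuals of client $j$, and let $\Theta_j=DR_j\,DR_j^\top$ be its kernel matrix.

The expectation $\E$ includes a uniformly random client and its batch order. We write $r_k$ and $J_k$ for the residual and Jacobian of the batch used at step $k\in\{0,\dots,E-1\}$. The derivative of $J_k$ in the direction $v$ is $S_k[v]$. Norms are Euclidean or operator norms.

Fix $\beta\ge1$ and $0<\mu\le1$. We call a point $x$ \emph{regular} if:
\begin{itemize}
\item[(R1)] all $r_{jb}$ and their first three derivatives have norm at most $\beta$ within distance $\mu$ of $x$;
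\item[(R2)] $\eta\|J_{jb}(x)\|^2\le2-\mu$ for all $j,b$;
\item[(R3)] either $h\le\beta$, or $\Theta_j(x)\succeq\mu K I$ for all $j$.
\end{itemize}
Condition (R2) asks that a single step be stable. The second option in (R3) says that the model is overparameterized for each client separately, and it puts no bound on $E$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\beta$ and $\mu$.

Let $\mathbf r=(r_0,\dots,r_{E-1})$. Let $G$ be the strictly lower triangular block matrix with $G_{kl}=J_kJ_l^\top$ for $l<k$. All of these are evaluated at $\omega$. The matrix $I+\eta G$ is always invertible.

\begin{theorem}\label{thm:one}
Define the modified loss
\begin{equation}\label{eq:mod}
\tl(\omega)=\frac1{2E}\,\E\big[\mathbf r^\top(I+\eta G)^{-1}\mathbf r\big].
\end{equation}
Let $\omega$ be regular and let $\delta=\max_{j,b}\|r_{jb}(\omega)\|$. If $\tau\delta\le c$, then
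\begin{equation}\label{eq:err}
\big\|\E\,\omega^+-\omega+E\eta\,\nabla\tl(\omega)\big\|\le C\min\{E\eta,1\}^3\,\delta^2 .
\end{equation}
If the residuals are affine, the left side is zero without any of these conditions.
\end{theorem}

The condition $\tau\delta\le c$ holds if the round is short. It also holds if the residuals are small, whatever the value of $E$. The first case gives the theorem of \cite{lkm} with a uniform remainder.

\begin{corollary}\label{cor:short}
Let the $\loss_{jb}$ be arbitrary smooth functions and let $\omega$ range over a bounded set. For small $h$, the point $\E\,\omega^+$ is within $O(h^3)$ of the time-$h$ gradient flow of $\lkm$ started at $\omega$. The constants depend only on the set and on $C^3$ bounds for the losses in its unit neighborhood.
\end{corollary}

All proofs are in the Appendix.

\paragraph{Dispersion term.}
Replacing $(I+\eta G)^{-1}$ by $I-\eta G$ in \eqref{eq:mod} gives exactly $\lkm-\frac h4\|\nabla\loss\|^2$. So the dispersion term comes from the first correction in a Neumann series. Its contribution to $h\lkm$ grows like $h^2$, but the whole series stays bounded. Under the kernel condition in (R3),
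\begin{equation}\label{eq:limit}
h\tl\ \longrightarrow\ \frac1{2m}\sum_jR_j^\top\Theta_j^{-1}R_j\qquad(a\to\infty).
\end{equation}
This is half the mean squared distance to the sets on which the linearized client models fit their data.

\paragraph{Optimality.}
No other choice of loss improves the order of the error.

\begin{theorem}\label{thm:lower}
There are absolute constants $\beta,\mu,c$ such that the following holds for all $\eta\le1/4$, $E\ge2$ and $0<\delta\le c$. There are two clients on $\mathbb R^4$ with $K=1$, and a circle $\Gamma$ of regular points with residuals of norm $\delta$, such that every differentiable function $\Lambda$ satisfies
\[
\sup_{\omega\in\Gamma}\|\omega^+-\omega+\nabla\Lambda(\omega)\|\ge c\min\{E\eta,1\}^3\delta^2 .
\]
\end{theorem}

\section{High-order Terms in the Implicit Regularizer}

Along a manifold of minima, a round moves the parameter by $O(\tau^2\delta^2)$. For long rounds the error in \eqref{eq:err} has the same order. To decide where FedAvg goes, we must therefore compute this error and control it over many rounds.

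Let $\Gamma$ be a smooth submanifold with a tubular neighborhood $U$. Assume that the nearest-point projection $\pi:U\to\Gamma$ has first and second derivatives bounded by $\beta$. Let $P$ and $Q=I-P$ project onto the tangent and normal spaces, and let $\nabla_\Gamma$ be the gradient along $\Gamma$. We fix $0<\delta\le\beta$ and assume the following at every $x\in\Gamma$:
\begin{itemize}
\item[(M1)] $x$ is regular and $\nabla\loss(x)=0$;
\item[(M2)] for normal $w$, both $w^\top\nabla^2\loss\,w$ and $\frac1{mK}\sum_{j,b}\|J_{jb}w\|^2$ are at least $\mu\|w\|^2$;
\item[(M3)] all $r_{jb}\circ\pi$ and their first two derivatives have norm at most $\delta$.
\end{itemize}
If the predictions are constant on $\Gamma$, then (M3) only bounds the residuals. The small parameter is
\[
\eps=\min\{E\eta,1\}\,\delta .
\]

Fix $x\in\Gamma$ and evaluate $r_k,J_k,S_k$ at $x$. The \emph{linearized run} of a client from the displacement $w$, and its \emph{reversed run} from $w^*$, are
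\begin{equation}\label{eq:runs}
\begin{aligned}
z_0&=w, & \rho_k&=r_k+J_kz_k, & z_{k+1}&=z_k-\eta J_k^\top\rho_k,\\
z^*_{E-1}&=w^*, & \rho^*_k&=r_k+J_kz^*_k, & z^*_{k-1}&=z^*_k-\eta J_k^\top\rho^*_k .
\end{aligned}
\end{equation}
Averaging $z_E$ over the clients and applying $Q$ gives a random affine map $w\mapsto Bw+\xi$ of the normal space. It is a contraction by Lemma~\ref{lem:normal}, so it has a unique stationary law. Draw $w$ and $w^*$ from this law, independently of each other and of the client and order. Put $\Delta_k=z_k-z_k^*$.

Let $\tl(x;w)$ be \eqref{eq:mod} at $x$ with each $r_k$ replaced by $r_k+J_kw$. We define
\begin{equation}\label{eq:V}
\mathcal R(x)=\min_{w\text{ normal}}\tl(x;w),\qquad
V=-h\nabla_\Gamma\mathcal R-\underbrace{\frac\eta2\sum_{k}\E\big[P\,S_k[\Delta_k]^\top J_k\Delta_k\big]}_{\text{Flattening term}} .
\end{equation}

\begin{theorem}\label{thm:long}
Assume (M1)--(M3) and let $N\le T/\eps^2$. Let $\omega_n$ be the FedAvg iterates from $\omega_0\in U$, and put $d_0=\|\omega_0-\pi(\omega_0)\|$. Let $X:[0,N]\to\Gamma$ be a deterministic $C^1$ curve at distance at least $\mu$ from the complement of $U$, with
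\[
X(0)=\pi(\omega_0),\qquad\|\dot X-V(X)\|\le\gamma\eps^2 .
\]
Suppose that $\ell\ge1$ and $\ell(\eps+d_0^2)+\gamma\le c$. Then, with probability at least $1-2e^{-\ell^2}$, all $n\le N$ satisfy
\[
\|\pi(\omega_n)-X(n)\|\le C\big(\ell(\eps+d_0^2)+\gamma\big),\qquad
\|\omega_n-\pi(\omega_n)\|\le e^{-c\tau n}d_0+C\eps .
\]
Here $c$ and $C$ depend only on $\beta$, $\mu$ and $T$.
\end{theorem}

The choice $\gamma=0$ gives the flow of $V$. A positive $\gamma$ allows a simpler field to be used instead. For short rounds, this extends \eqref{eq:lkm} from the mean of one round to the path of $h^{-2}$ rounds.

\begin{corollary}\label{cor:lkm}
Let the $\loss_{jb}$ be arbitrary smooth functions. Let $\Gamma$ be bounded, with $\nabla\loss=0$ and the Hessian bound of (M2) on $\Gamma$. Then Theorem~\ref{thm:long} holds for solutions of $\dot X=-h\nabla_\Gamma\lkm$, with $\eps$ and $\gamma$ equal to constant multiples of $h$. The constants also depend on the quantities listed in Corollary~\ref{cor:short}.
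\end{corollary}

Near an attracting point, the description lasts much longer.

\begin{corollary}\label{cor:stay}
Assume (M1)--(M3), and let $N=\lfloor T/\eps^2\rfloor$ and $x_*\in\Gamma$. Suppose that each $x\in\Gamma$ with $\|x-x_*\|\le\mu$ starts a curve $X$ as in Theorem~\ref{thm:long} with
\[
\|X(N)-x_*\|\le\tfrac12\|x-x_*\|,\qquad\max_t\|X(t)-x_*\|\le\beta\|x-x_*\| .
\]
Let $\|\pi(\omega_0)-x_*\|\le\mu$, $d_0^2\le\eps$, $\ell\ge1$ and $\ell\eps+\gamma\le c$. For every integer $i\ge1$, with probability at least $1-2ie^{-\ell^2}$,
\[
\|\pi(\omega_n)-x_*\|\le C(2^{-n/N}+\ell\eps+\gamma)\qquad\text{for all }n\le iN .
\]
If $K=1$, this holds for all $n$ with $\ell=1$.
\end{corollary}

\paragraph{Flattening term.}
For fixed $\Delta$ we have $S_k[\Delta]^\top J_k\Delta=\frac12\nabla_x\|J_k(x)\Delta\|^2$. So this term lowers the curvature in the directions in which the forward and reversed runs disagree. These directions depend on $x$, and the term need not be a gradient. In the example of Theorem~\ref{thm:lower}, $V$ points the same way all around the circle.

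\paragraph{Dispersion term and sharp minima.}
When clients disagree about labels in an isotropic way, the two parts of $V$ combine into one regularizer.

\begin{theorem}\label{thm:label}
Assume (M1)--(M3) and $K=1$. Split the clients into groups, with a fraction $p_i$ in group $i$. Suppose that $R_j=f_i-Y_j$ for $j$ in group $i$, where the label vectors $Y_j$ have covariance $\sigma_i^2I$ within the group and $f_i$ equals their mean on $\Gamma$. Put $\Theta^{(i)}=Df_i\,Df_i^\top$. Then $V=-\nabla_\Gamma\Psi+O(\eps^3)$, where
\begin{equation}\label{eq:psi}
\Psi=\sum_ip_i\sigma_i^2\tr\psi(\Theta^{(i)}),\qquad
\psi'(\lambda)=-\frac{q\,(1-q^E)(1-q^{E-1})}{2\lambda^2(1+q)},\qquad q=1-\eta\lambda .
\end{equation}
Thus Theorem~\ref{thm:long} applies to the gradient flow of $\Psi$ with $\gamma=C\eps$. For every $E\ge2$, the polynomial $\psi$ decreases on $(0,1/\eta)$ and increases on $(1/\eta,2/\eta)$.
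\end{theorem}

With one group, the nonzero eigenvalues of $\Theta^{(1)}$ are those of $\nabla^2\loss$ on $\Gamma$. Equation~\eqref{eq:lkm} amounts to replacing $\psi'$ by the constant $\psi'(0)=-\eta^2E(E-1)/4$. This predicts sharpening without end. For $1/h\ll\lambda\ll1/\eta$ it overstates the speed by a factor of about $(h\lambda)^2$, and for $\lambda>1/\eta$ it has the wrong sign. The smallest two-layer network shows what happens instead.

\begin{corollary}\label{cor:uv}
Let two clients have the losses $\frac12(uv-1\pm\delta)^2$, and let $\eta<1/2$. Start FedAvg at a point with $uv=1$, $u>v>0$ and $u^2+v^2<2/\eta$. For $0<\delta\le c$ and every $E\ge2$,
\[
\limsup_{n\to\infty}\big|u_n^2+v_n^2-1/\eta\big|\le C\delta .
\]
Here $c$ and $C$ depend on $\eta$ and the starting point, but not on $E$.
\end{corollary}

On the curve $uv=1$, the quantity $u^2+v^2$ is the largest eigenvalue of the Hessian of $\loss$.

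\section{Limitation and Conclusion}

For rounds that are not short, our results require small residuals. Uniformity as $E\eta\to\infty$ also requires nondegenerate client kernels. We assume smooth losses, full participation and complete epochs, as in Theorem~1 of \cite{lkm}. In particular, we do not cover the diffusion regime of \cite{gu}. The paper contains no experiments.

Within this setting, the restriction $\eta\ll1/E$ is unnecessary. One modified loss describes rounds of every length, with an error of optimal order. Together with the flattening term, it determines the long-term path of FedAvg along the minima.

\appendix

\section{A backward error analysis of one round}

Fix a regular point $x$, a client $j$ and a batch order. Quantities without an argument are evaluated at $x$. Every bound holds for every order. Put $A_k=I-\eta J_k^\top J_k$ and $A_{k,l}=A_{k-1}\cdots A_l$, with $A_{k,k}=I$.

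Under the kernel condition in (R3), the diagonal blocks of $\Theta_j$ give $\mu K\le\|J_{jb}\|^2\le\min\{\beta^2,2/\eta\}$. So $K\le C$ in that case, and $\eta K\le C$ in both cases of (R3). Hence, for each constant $c>0$,
\begin{equation}\label{eq:sums}
\eta\sum_{k<E}e^{-c\eta k}=O(\tau),\qquad\eta\sum_{k<E}\eta k\,e^{-c\eta k}=O(\tau^2).
\end{equation}

\paragraph{Decay of the residuals.}
By (R2), $\|v\|^2-\|A_kv\|^2\ge\mu\eta\|J_kv\|^2$. In particular $\|A_k\|\le1$. Let $v_k=A_{k,0}v$ and $D=\eta\sum_{k<n}\|J_kv_k\|^2$. Then $\|v\|^2-\|v_n\|^2\ge\mu D$. Cauchy--Schwarz gives $\|v_k-v\|^2\le\beta^2n\eta D$ for $k\le n$. Thus $\eta\sum_{k<n}\|J_kv\|^2\le2(1+\beta^4n^2\eta^2)D$, and
\begin{equation}\label{eq:energy}
\|v\|^2-\|A_{n,0}v\|^2\ge\frac{\mu\eta}{2+2\beta^4n^2\eta^2}\sum_{k<n}\|J_kv\|^2 .
\end{equation}

Write $\mathbf J=DR_j$ and $\Theta=\Theta_j$. For a stacked vector, let $|\cdot|$ be the largest norm of its $K$ blocks. We use the same symbol for the induced operator norm. Let $\Pi_k$ keep the block used at step $k$ and set the others to zero. Put
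\[
W_{k,l}=(I-\eta\Theta\Pi_{k-1})\cdots(I-\eta\Theta\Pi_l).
\]

\begin{lemma}\label{lem:decay}
There is a constant $c_1>0$ with $|W_{k,l}|\le Ce^{-2c_1\eta(k-l)}$ for $0\le l\le k\le E$.
\end{lemma}

\begin{proof}
If $h\le\beta$, then $|\Theta\Pi_k|\le\beta^2$ gives $|W_{k,l}|\le e^{\beta^3}$, which suffices.

Otherwise the kernel condition holds. From $\mathbf JA_k=(I-\eta\Theta\Pi_k)\mathbf J$ we get $W_{k,l}=\mathbf JA_{k,l}\mathbf J^\top\Theta^{-1}$. Each $A_k$ preserves the range of $\mathbf J^\top$, and on this range $\|\mathbf Jv\|^2\ge\mu K\|v\|^2$. By \eqref{eq:energy} with $n=K$, each complete epoch contracts this range by a factor $e^{-c\eta K}$. There are at least $(k-l)/K-2$ complete epochs between $l$ and $k$, and the other steps are nonexpansive. Since $K\le C$, the norms $|\cdot|$ and $\|\cdot\|$ are comparable.
\end{proof}

\paragraph{The local run.}
Let $x+y_k$ be the true local iterates, with $y_0=w$. Let $z_k,\rho_k$ be the linearized run \eqref{eq:runs} from the same $w$. Suppose that $|R_j(x)|\le\delta\le\beta$, and put
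\[
\eps=\tau\delta,\qquad s=\eps+\|w\|,\qquad\nu=\eps+\tau\|w\| .
\]
Note that $\tau s\le\nu\le s$.

\begin{lemma}\label{lem:run}
If $s\le c$, then $\eta\sum_k\|\rho_k\|$, $y_k-w$ and $z_k-w$ are $O(\nu)$, and $y_k-z_k=O(\nu s)$. Moreover,
\begin{equation}\label{eq:expand}
y_E-w=-\eta\sum_k(J_k+S_k[z_k])^\top\rho_k-\eta\sum_kJ_k^\top e_k+O(\nu s^2),
\end{equation}
where $e_k=r_k(x+y_k)-\rho_k$ satisfies $\eta\sum_k\|e_k\|=O(\tau s^2)$.
\end{lemma}

\begin{proof}
Let $Z_k=R_j+\mathbf Jz_k$ and $\hat Z_k=R_j(x+y_k)$. Then $Z_k=W_{k,0}Z_0$ and $|Z_0|=O(\delta+\|w\|)$. Lemma~\ref{lem:decay} and \eqref{eq:sums} give the claims about $\rho_k$ and $z_k-w$.

For the true run, $\hat Z_{k+1}=(I-\eta\hat\Theta_k\Pi_k)\hat Z_k$, where
\[
\hat\Theta_k=\int_0^1\mathbf J\big(x+y_k+t(y_{k+1}-y_k)\big)\,dt\ \mathbf J(x+y_k)^\top .
\]
Therefore
\begin{equation}\label{eq:duhamel}
\hat Z_k=W_{k,0}\hat Z_0-\eta\sum_{l<k}W_{k,l+1}(\hat\Theta_l-\Theta)\Pi_l\hat Z_l .
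\end{equation}
Suppose that $\|y_l\|\le\theta\le\mu$ for all $l\le k$. Then $|(\hat\Theta_l-\Theta)\Pi_l|\le C\theta$ for $l<k$. Gronwall's inequality, applied to $e^{2c_1\eta l}|\hat Z_l|$, gives $|\hat Z_l|\le C|\hat Z_0|e^{(C\theta-2c_1)\eta l}$ for $l\le k$. Fix $\theta$ with $C\theta\le c_1$. Then
\[
|\hat Z_l|\le C(\delta+\|w\|)e^{-c_1\eta l},\qquad
\|y_{k+1}-w\|\le\beta\eta\sum_{l\le k}|\hat Z_l|\le C\nu .
\]
For small $s$ this gives $\|y_{k+1}\|\le Cs\le\theta$. By induction, these bounds hold throughout the round.

Now $|(\hat\Theta_l-\Theta)\Pi_l|=O(s)$ and $|\hat Z_0-Z_0|=O(\|w\|^2)$. So \eqref{eq:duhamel} yields
\[
|\hat Z_k-Z_k|\le Ce^{-c_1\eta k}\big(\|w\|^2+\eta k\,s(\delta+\|w\|)\big).
\]
By \eqref{eq:sums}, $\eta\sum_k\|e_k\|=O(\tau\|w\|^2+\tau s\nu)=O(\tau s^2)$.

Finally, $y_k=w-\eta\sum_{l<k}J_l(x+y_l)^\top(\rho_l+e_l)$. Inserting $J_l(x+y_l)=J_l+O(s)$ gives $y_k-z_k=O(\nu s)$. It follows that $J_l(x+y_l)=J_l+S_l[z_l]+O(s^2)$. Inserting this gives \eqref{eq:expand}.
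\end{proof}

\paragraph{Reversal.}
Reversing the batch order and exchanging $w$ with $w^*$ interchanges the two runs in \eqref{eq:runs}, with $k$ replaced by $E-1-k$. This preserves the joint law when $w=w^*$ is fixed, and also when $w,w^*$ are independent copies. Since $\rho_k-\rho_k^*=J_k\Delta_k$, in both cases
\begin{equation}\label{eq:sym}
\eta\sum_k\E\,S_k[\Delta_k]^\top\rho_k=\frac\eta2\sum_k\E\,S_k[\Delta_k]^\top J_k\Delta_k .
\end{equation}

\begin{lemma}\label{lem:grad}
For any $x$ and $w$, with both runs started at $w$,
\[
h\nabla_x\tl(x;w)=\eta\sum_k\E\,(J_k+S_k[z_k^*])^\top\rho_k,\qquad
h\nabla_w\tl(x;w)=\eta\sum_k\E\,J_k^\top\rho_k=w-\E z_E .
\]
\end{lemma}

\begin{proof}
Put $\mathbf a=(r_k+J_kw)_k$. The recursions \eqref{eq:runs} say that $(I+\eta G)\rho=\mathbf a$ and $(I+\eta G^\top)\rho^*=\mathbf a$. Hence, for any directional derivative $\partial$,
\[
h\,\partial\tl=\frac\eta2\,\E\big[\partial\mathbf a^\top(\rho+\rho^*)-\eta\,\rho^{*\top}\partial G\,\rho\big].
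\]
We have $\partial G_{kl}=\partial J_kJ_l^\top+J_k\partial J_l^\top$ for $l<k$. Summing the increments of the two runs gives
\[
-\eta\,\rho^{*\top}\partial G\,\rho=\sum_k\langle\rho_k^*,\partial J_k(z_k-w)\rangle+\sum_k\langle\rho_k,\partial J_k(z_k^*-w)\rangle .
\]
By reversal,
\[
h\,\partial\tl=\eta\sum_k\E\langle\rho_k,\ \partial\mathbf a_k+\partial J_k(z_k^*-w)\rangle .
\]
For a derivative in $x$ along $v$, we have $\partial\mathbf a_k=J_kv+S_k[v]w$, $\partial J_k=S_k[v]$ and $S_k[v]z_k^*=S_k[z_k^*]v$. For a derivative in $w$ along $v$, we have $\partial\mathbf a_k=J_kv$ and $\partial J_k=0$. These give the two formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $x=\omega$ and $w=w^*=0$, so that $s=\nu=\eps\le\beta\tau$. Lemmas~\ref{lem:run} and~\ref{lem:grad} give
\[
\E\,\omega^+-\omega+h\nabla\tl=-\eta\sum_k\E\,S_k[\Delta_k]^\top\rho_k+O(\tau\eps^2).
\]
Lemma~\ref{lem:run} also applies to the reversed order, so $\Delta_k=O(\eps)$. The first term on the right is $O(\eps^2)$, because $\eta\sum_k\|\rho_k\|=O(\eps)$. It is also $O(h\eps^2)$ by \eqref{eq:sym}. Hence it is $O(\tau\eps^2)=O(\tau^3\delta^2)$. For affine residuals, $y_k=z_k$ and $S_k=0$, so Lemma~\ref{lem:grad} gives equality.
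\end{proof}

For \eqref{eq:limit}, take $w=0$. Then $\eta\sum_k\langle r_k,\rho_k\rangle=R_j^\top\eta\sum_k\Pi_kZ_k=R_j^\top\Theta^{-1}(R_j-Z_E)$, and $Z_E\to0$ by Lemma~\ref{lem:decay}.

\begin{proof}[Proof of Corollary~\ref{cor:short}]
Use \eqref{eq:generic}, with the expression under the root at least $1$. Theorem~\ref{thm:one} applies for small $h$. The matrix $\eta G$ and its derivative are $O(h)$. The vector $\mathbf r$ and its derivative are $O(\sqrt E)$. So $\tl=\frac1{2E}\E\,\mathbf r^\top(I-\eta G)\mathbf r+O(h^2)$ in $C^1$. With $g_k=J_k^\top r_k$,
\[
\mathbf r^\top G\mathbf r=\sum_{l<k}\langle g_k,g_l\rangle=\tfrac12E^2\|\nabla\loss_j\|^2-\tfrac12\sum_k\|g_k\|^2 .
\]
Therefore
\begin{equation}\label{eq:neumann}
\nabla\tl=\nabla\lkm-\tfrac h4\nabla\|\nabla\loss\|^2+O(h^2).
\end{equation}
The time-$h$ flow of $\lkm$ equals $\omega-h\nabla\lkm+\frac{h^2}4\nabla\|\nabla\loss\|^2+O(h^3)$. By \eqref{eq:neumann}, this is $\omega-h\nabla\tl+O(h^3)$.
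\end{proof}

\section{A backward error analysis of many rounds}

Assume (M1)--(M3). We write $\av$ for the average over clients, with their orders fixed. For $x\in\Gamma$ and $w\in\mathbb R^d$, write $z_k=u_k+A_{k,0}w$, where $u_k$ is the run from $0$. Then $\xi=Q\av u_E$. Define the quadratic polynomial
\begin{equation}\label{eq:F}
F(x,w)=-\eta\sum_k\av P(J_k+S_k[z_k])^\top\rho_k=F_0+F_1w+F_2[w,w].
\end{equation}
The notation $O_1(\cdot)$ means that both a function on $\Gamma$ and its derivative along $\Gamma$ obey the bound. After composition with $\pi$, such a function has a Lipschitz constant of the same order on each segment in $U$.

\begin{lemma}\label{lem:normal}
There is a constant $0<\kappa\le1$ such that $\|\av A_{E,0}w\|\le(1-\kappa\tau)\|w\|$ for normal $w$. Extend $B$ to $\mathbb R^d$ by $B=Q(\av A_{E,0})Q+(1-\kappa\tau)P$. Then $\|B\|\le1-\kappa\tau$, and
\[
B-I=O_1(\tau),\quad\av u_E=O_1(\tau\eps),\quad F_0=O_1(\eps^2),\quad F_1=O_1(\tau\eps),\quad F_2=O_1(\tau).
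\]
\end{lemma}

\begin{proof}
Let $n=\min\{E,K\lceil1/(\eta K)\rceil\}$. This is a multiple of $K$, and $\tau\le n\eta\le C$. Average \eqref{eq:energy} over the clients and use (M2). Later steps are nonexpansive, so $\av\|A_{E,0}w\|^2\le(1-c\tau)\|w\|^2$. Jensen's inequality gives the contraction.

By (M3), $r_k$ and $J_kP$ are $O_1(\delta)$. Let $\partial$ be a unit tangential derivative in $x$, with $w$ fixed. Then $|\partial Z_0|=O(\delta+\|w\|)$ and
\[
\partial Z_k=W_{k,0}\partial Z_0-\eta\sum_{l<k}W_{k,l+1}\,\partial\Theta\,\Pi_lZ_l .
\]
So $|Z_k|+|\partial Z_k|\le Ce^{-c_1\eta k}(\delta+\|w\|)$. By linearity, this estimate applies separately to the part that is independent of $w$ and to the part that is linear in $w$. By \eqref{eq:sums},
\[
u_k=O_1(\eps),\qquad A_{k,0}-I=O_1(\tau).
\]
This bounds $B-I=Q(\av A_{E,0}-I)Q-\kappa\tau P$.

If $h\ge1$, then $\tau=1$ and $\eps=\delta$. The factor $P(J_k+S_k[z_k])^\top$ has constant part $O_1(\eps)$ and linear part $O_1(1)$. The remaining claims follow from \eqref{eq:F} and the decay of $Z_k$ and $\partial Z_k$.

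Now let $h\le1$. The batch gradient is $g_k=J_k^\top r_k$, and the batch Hessian is given by $H_kv=J_k^\top J_kv+S_k[v]^\top r_k$. Thus $PH_k=O_1(\delta)$. Since $\nabla\loss$ vanishes on $\Gamma$, we have $\sum_k\av g_k=0$ and $P\sum_k\av H_k=0$. Hence
\[
\av u_E=-\eta\sum_k\av J_k^\top J_ku_k,\qquad
F=-\eta\sum_k\av\big[PH_k(z_k-w)+PS_k[z_k]^\top J_kz_k\big].
\]
The claims follow from $z_k-w=u_k+(A_{k,0}-I)w$ and $h\delta=\eps$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\omega=x+w$, where $x\in\Gamma$ is at distance at least $\mu/2$ from the complement of $U$, $w$ is normal, and $s\le c$. Put $x^+=\pi(\omega^+)$ and $w^+=\omega^+-x^+$. Then
\begin{gather}
P(\omega^+-x)=F+O(\nu s^2),\quad x^+=x+F+O(\nu s^2),\quad w^+=Bw+\xi+O(\nu s),\label{eq:step}\\
\|w^+\|\le(1-c\tau)\|w\|+C\tau\eps .\label{eq:trap}
\end{gather}
\end{lemma}

\begin{proof}
Apply $P\av$ to \eqref{eq:expand}. Since $J_kP=O(\delta)$, the terms with $e_k$ contribute $O(\delta\tau s^2)=O(\nu s^2)$. This gives the first formula. By Lemma~\ref{lem:normal}, $F=O(\nu s)$, so $t=P(\omega^+-x)$ is $O(\nu s)$.

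By Lemma~\ref{lem:run}, $v=Q(\omega^+-x)$ equals $Bw+\xi+O(\nu s)$. We have $\pi(x+v)=x$, and $D\pi=P+O(s)$ on the segment from $x+v$ to $x+v+t$. So $x^+=x+t+O(\nu s^2)$, and \eqref{eq:step} follows.

For \eqref{eq:trap}, use $\|w^+\|\le\|\omega^+-x\|$. Since $y_k=w+O(\nu)$,
\[
\omega^+-x=w-h\nabla\loss(x+w)+O(h\nu)=(I-h\nabla^2\loss)w+O(h\|w\|^2+h\eps+h\tau\|w\|).
\]
By (M2), this proves the claim when $h$ is below a small constant $h_1\le1$. If $h\ge h_1$, then Lemmas~\ref{lem:run} and~\ref{lem:normal} give
\[
\|\omega^+-x\|\le(1-\kappa\tau)\|w\|+C\tau\eps+Cs^2 .
\]
As $\tau\ge h_1$, the last term is absorbed when $s$ is small.
\end{proof}

\paragraph{Averaging the normal directions.}
With independent copies $(B_i,\xi_i)$ of $(B,\xi)$, the stationary law is the law of $w_\infty=\sum_{i\ge1}B_1\cdots B_{i-1}\xi_i$. By Lemma~\ref{lem:normal}, $w_\infty=O(\eps)$. Put
\[
\bar F(x)=\E F(x,w_\infty),
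\]
where $w_\infty$ is independent of the orders in $F$.

\begin{lemma}\label{lem:poisson}
We have $\bar F=O_1(\eps^2)$ and $\bar F=V+O(\eps^3)$. There is a polynomial $\chi(x,w)=\chi_1w+\chi_2[w,w]$ with $\chi_1=O_1(\eps)$ and $\chi_2=O_1(1)$ such that
\begin{equation}\label{eq:poisson}
\chi(x,w)-\E\chi(x,Bw+\xi)=\E F(x,w)-\bar F(x).
\end{equation}
\end{lemma}

\begin{proof}
Define $\chi_2$ and then $\chi_1$ by
\[
\chi_2-\E\chi_2[B\,\cdot,B\,\cdot]=\E F_2,\qquad
\chi_1(I-\E B)=\E F_1+2\,\E\chi_2[\xi,B\,\cdot].
\]
By Lemma~\ref{lem:normal}, the linear operators on the left have inverses of norm at most $1/(\kappa\tau)$ and derivatives of norm $O(\tau)$. So their inverses are $O_1(1/\tau)$. This gives the bounds on $\chi_2$ and $\chi_1$. Comparing coefficients gives \eqref{eq:poisson} with the constant $\E F_0+\E\chi(x,\xi)=O_1(\eps^2)$ in place of $\bar F$. Integrating over the stationary law shows that this constant equals $\bar F$.

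It remains to compare $\bar F$ with $V$. By Lemma~\ref{lem:grad}, $hQ\nabla_w\tl=(I-\E B)w-\E\xi$ for normal $w$. So $\tl(x;\cdot)$ is strictly convex on the normal space. Its minimizer is
\[
\bar w=(I-\E B)^{-1}\E\xi=\E w_\infty=O_1(\eps).
\]
At $\bar w$ we have $h\nabla_w\tl=\eta\sum_k\E PJ_k^\top\rho_k$. For $h\ge1$ this is $O(\delta\eps)=O(\eps^2)$. For $h\le1$ it equals $\eta\sum_k\E PJ_k^\top J_kz_k=O(h\delta\eps)=O(\eps^2)$. The chain rule now gives
\[
h\nabla_\Gamma\mathcal R=hP\nabla_x\tl(x;\bar w)+O(\eps^3).
\]
The expression $(J_k+S_k[z_k^*])^\top\rho_k$ is affine in each of $w$ and $w^*$. Its mean is therefore the same for $w=w^*=\bar w$ as for independent stationary starting points. With the latter, Lemma~\ref{lem:grad} and \eqref{eq:F} give
\[
\bar F+h\nabla_\Gamma\mathcal R=-\eta\sum_k\E\,PS_k[\Delta_k]^\top\rho_k+O(\eps^3).
\]
Equation~\eqref{eq:sym} completes the proof.
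\end{proof}

We use the following inequality \cite[Theorem 3.5]{pinelis}. If a martingale in a Hilbert space starts at zero and its increments are bounded in norm by numbers $\alpha_n$, then the probability that its norm ever reaches $t$ is at most $2\exp(-t^2/(2\sum_n\alpha_n^2))$.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Write $x_n=\pi(\omega_n)$ and $w_n=\omega_n-x_n$. Let $n_*$ be the first $n$ with $\|x_n-X(n)\|>\mu/2$, or $N$ if there is none. By induction using \eqref{eq:trap}, Lemma~\ref{lem:step} applies for all $n<n_*$, and
\[
\|w_n\|\le d_n+C\eps\quad(n\le n_*),\qquad d_n=e^{-c\tau n}d_0 .
\]
So $s$ and $\nu$ in round $n$ are bounded by the deterministic numbers $s_n=C\eps+d_n$ and $\nu_n=C\eps+\tau d_n$. From $N\eps^2\le T$, $\eps\le\beta\tau$ and $\tau\sum_nd_n^p=O(d_0^p)$ we get
\begin{equation}\label{eq:totals}
\sum_{n<N}\nu_ns_n^2=O(\eps+d_0^2),\qquad
\sum_{n<N}(\nu_ns_n)^2=O(\eps^2+\eps d_0^2+d_0^4).
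\end{equation}

Put $\hat x_n=x_n+\chi(x_n,w_n)$, so that $\hat x_n-x_n=O(s_n^2)$. For $n<n_*$, equation \eqref{eq:step} and the bounds on $\chi$ give
\[
\hat x_{n+1}-\hat x_n=\big[F(x_n,w_n)+\chi(x_n,Bw_n+\xi)-\chi(x_n,w_n)\big]+O(\nu_ns_n^2).
\]
The bracket is $O(\nu_ns_n)$, because $Bw_n+\xi-w_n=O(\tau s_n)$. By \eqref{eq:poisson}, its conditional mean is $\bar F(x_n)$. Subtract these means, stop at $n_*$, and apply the martingale inequality with \eqref{eq:totals}. With probability at least $1-2e^{-\ell^2}$,
\[
x_n=x_0+\sum_{i<n}\bar F(x_i)+O\big(\ell(\eps+d_0^2)\big)\qquad\text{for all }n\le n_* .
\]
Lemma~\ref{lem:poisson} also gives $X(i+1)-X(i)=\bar F(X(i))+O(\eps^3+\gamma\eps^2)$. For $i<n_*$, the segment from $x_i$ to $X(i)$ lies in $U$. Hence
\[
\|x_n-X(n)\|\le C\big(\ell(\eps+d_0^2)+\gamma\big)+C\eps^2\sum_{i<n}\|x_i-X(i)\| .
\]
Gronwall's inequality gives the stated bound for $n\le n_*$. For small $c$ that bound is below $\mu/2$, so $n_*=N$.
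\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lkm}]
With \eqref{eq:generic}, $J_{jb}^\top J_{jb}\succeq I$. After enlarging $\beta$, conditions (M1)--(M3) hold for small $h$ with a constant $\delta$. By Lemma~\ref{lem:normal}, $\bar F=\E F_0+O(h^3)$. Theorem~\ref{thm:one} and the first formula of \eqref{eq:step} at $w=0$ give $\E F_0=-hP\nabla\tl+O(h^3)$. Since $\nabla\|\nabla\loss\|^2=0$ on $\Gamma$, equation \eqref{eq:neumann} yields $V=-h\nabla_\Gamma\lkm+O(h^3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stay}]
Apply Theorem~\ref{thm:long} to successive blocks of $N$ rounds, conditionally on the past. By \eqref{eq:trap}, the bound $\|w_n\|^2\le\eps$ persists. Put $D_i=\|x_{iN}-x_*\|$. On a successful block,
\[
D_{i+1}\le D_i/2+C(\ell\eps+\gamma)\le\mu .
\]
Within that block, $\|x_n-x_*\|\le\beta D_i+C(\ell\eps+\gamma)$. Iterate and take a union bound. If $K=1$, the iterates are deterministic. Each block succeeds with probability at least $1-2/e>0$, and so it succeeds surely.
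\end{proof}

\section{FedAvg and sharp minima}

In this section $K=1$ and the residuals are constant on $\Gamma$, so $\mathbf JP=0$. For $w=0$ we have $\rho_k=(I-\eta\Theta_j)^kR_j$ and $z_k=-\eta\sum_{l<k}\mathbf J^\top\rho_l$. For a tangent vector $v$, equation \eqref{eq:F} becomes
\begin{equation}\label{eq:F0}
\langle F_0,v\rangle=\eta^2\sum_{0\le l<k<E}\av\ \rho_k^\top(\partial_v\mathbf J)\,\mathbf J^\top\rho_l .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Within a group, $u_E$ is the same linear function of $R_j$, and the $R_j$ have mean zero. So $\xi=0$, $w_\infty=0$ and $\bar F=F_0$. The group average of $R_jR_j^\top$ is $\sigma_i^2I$. Since $\partial_v\Theta=(\partial_v\mathbf J)\mathbf J^\top+\mathbf J(\partial_v\mathbf J)^\top$, equation \eqref{eq:F0} gives
\[
\langle\bar F,v\rangle=\frac{\eta^2}2\sum_ip_i\sigma_i^2\sum_{l<k}\tr\big[(I-\eta\Theta^{(i)})^{k+l}\,\partial_v\Theta^{(i)}\big].
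\]
Next,
\[
\sum_{0\le l<k<E}q^{k+l}=\frac12\Big[\Big(\frac{1-q^E}{1-q}\Big)^2-\frac{1-q^{2E}}{1-q^2}\Big]=\frac{q(1-q^E)(1-q^{E-1})}{(1-q)^2(1+q)} .
\]
Thus $\psi'(\lambda)=-\frac{\eta^2}2\sum_{l<k}q^{k+l}$ and $\bar F=-\nabla_\Gamma\Psi$. Lemma~\ref{lem:poisson} gives the claim about $V$. For $|q|<1$ and $E\ge2$, the sign of $\psi'$ is opposite to that of $q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uv}]
On the branch $uv=1$, $u>v>0$, the function $\Theta=u^2+v^2$ is a smooth coordinate with range $(2,\infty)$. Let $\Gamma$ be an open arc that contains the starting point and the point $x_*$ with $\Theta=1/\eta$, and whose closure lies in $2<\Theta<2/\eta$. Conditions (M1)--(M3) hold with $\beta$ and $\mu$ independent of $E$ and $\delta$. Also $2\eta\delta\le\eps\le\delta$.

By \eqref{eq:psi}, the gradient flow of $\Psi$ has the form
\[
\dot\Theta=\delta^2(1-\eta\Theta)\,\phi(\Theta),
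\]
where $\phi$ lies between two positive constants independent of $E\ge2$. So the flow moves monotonically to $x_*$, at an exponential rate of order $\eps^2$. For a large constant $T$, Theorem~\ref{thm:long} brings the iterates close to $x_*$. Corollary~\ref{cor:stay} then applies with $\gamma=C\eps$. Together with \eqref{eq:trap}, it gives $\limsup_n\|\omega_n-x_*\|=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\omega=(p,y)\in\mathbb R^2\times\mathbb R^2$. Let $O_\theta$ be the rotation by the polar angle $\theta$ of $p$, and let $D=\operatorname{diag}(1,\sqrt2)$. Near the circle $\Gamma=\{\|p\|=1,\ y=0\}$, put
\[
R_\pm(p,y)=\Big(\|p\|-1,\ DO_\theta^\top y\pm\tfrac\delta{\sqrt2}(1,1)^\top\Big),
\]
and extend these maps smoothly to $\mathbb R^4$. On $\Gamma$, the residuals are constant and $\Theta_\pm=\operatorname{diag}(1,1,2)$. Near $\Gamma$,
\[
\loss=\tfrac12(\|p\|-1)^2+\tfrac12\|DO_\theta^\top y\|^2+\tfrac12\delta^2 .
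\]
So (M1)--(M3) hold with absolute constants.

Let $v$ be the unit tangent in the direction of increasing $\theta$. Put $q_1=1-\eta$ and $q_2=1-2\eta$. Then $\rho_k=\pm\frac\delta{\sqrt2}(0,q_1^k,q_2^k)$. The lower right block of $(\partial_v\mathbf J)\mathbf J^\top$ is $\sqrt2\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. By \eqref{eq:F0},
\[
\langle F_0,v\rangle=\frac{\eta^2\delta^2}{\sqrt2}\sum_{0\le l<k<E}(q_1q_2)^l\big(q_1^{k-l}-q_2^{k-l}\big).
\]
Each summand is at least $\eta(k-l)q_2^{2k}$. Keep only the terms with $k\le k_0=\min\{E-1,\lfloor1/\eta\rfloor\}$. For these, $q_2^{2k}\ge c$. Also $k_0\ge\tau/(2\eta)$ and $\sum_{l<k\le k_0}(k-l)\ge k_0^3/6$. Hence $\langle F_0,v\rangle\ge c\tau^3\delta^2$.

By \eqref{eq:step}, $\langle\omega^+-\omega,v\rangle=\langle F_0,v\rangle+O(\tau^3\delta^3)$. For small $\delta$, this is at least $c\tau^3\delta^2$ at every point of $\Gamma$. At a maximum of $\Lambda$ on $\Gamma$ we have $\langle\nabla\Lambda,v\rangle=0$, which proves the theorem.

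Here $\xi=0$ by symmetry, so Lemma~\ref{lem:poisson} also gives $\langle V,v\rangle>0$ on the whole circle.
\end{proof}

\end{document}
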